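# The Limits of Submodular Data Pricing Schemes Against Adaptive Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data seller would like one tuple to cost much less than the whole database. Instance-independent prices such as Shannon entropy achieve this without information or bundle arbitrage. We determine how much of the gap survives when the buyer chooses each query after seeing earlier answers and pays the posted price for each purchase. We study submodular prices, which include the Shannon, Tsallis and guessing entropy prices of Deep and Koutris.

Our main result concerns a table with $n$ known keys and binary values, any language containing the conjunctive queries, and submodular prices that treat the two values symmetrically. If no adaptive strategy is certain to undercut a posted price, then the largest possible ratio between the price of the table and that of its most expensive tuple is $(\frac12+o(1))(\log^* n)^2$. Without either submodularity or adaptivity, it is $n$. For any set of $N$ databases and a language that expresses every partition, we also show that every submodular price lets a buyer obtain the database for $5\log^* N$ times the highest price of a Boolean query. This is tight up to a constant factor.

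## 1 Introduction

Selling queries instead of entire datasets is useful only if a small question can be cheap while the dataset remains expensive. Arbitrage works against this goal, because a buyer can assemble an expensive answer from cheap ones.

Deep and Koutris [3] identified two tradeoffs of this kind. If an answer-dependent price comes from a monotone and subadditive set function, then every non-constant query costs, on some database, at least half as much as that database [3, Lemma 3.19]. Instance-independent pricing schemes (QPS) escape this bound: Shannon entropy charges $1$ for a tuple of a uniformly random binary table and $n$ for all $n$ tuples. In exchange, non-trivial QPS admit *serendipitous arbitrage*, in which a cheap query happens to reveal a great deal [3, Theorem 4.4].

A buyer need not wait for this to happen by chance. She can buy a few tuples, and then ask for more tuples *provided that the first ones have the values she has just seen*. The second query is empty on almost every possible database, but she knows that it is not empty on the real one. In this paper we ask how far the factor of two can be improved by prices that withstand such a buyer.

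**Our Contribution.** We answer this question for *submodular* prices, under which adding a query to a more informative bundle never costs more than adding it to a less informative one. A price has *adaptive arbitrage* if some sequence of adaptively chosen purchases obtains a query for less than its posted price on every database.

We first consider the running example of [3], a table with $n$ known keys and binary values. For symmetric submodular prices with no adaptive arbitrage, we show that the table costs at most $\frac12(\log^* n)^2+8\log^* n$ times as much as its most expensive tuple (Theorem 3.3). The proof needs only conjunctive queries. Without symmetry, the same bound holds for the buyer's average payment.

Second, we construct a pricing function that attains this bound asymptotically, including the constant $\frac12$ (Theorem 4.1). It combines Tsallis entropies of many different orders. Table 1 places the result among its neighbors.

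| Requirements on a symmetric QPS | Largest table-to-tuple ratio |
|---|---|
| Submodular | $n$ |
| No adaptive arbitrage | $n$ |
| Both (Theorem 3.1) | $(\frac12+o(1))(\log^* n)^2$ |
| Both, with all purchases billed as one bundle (Theorem 3.8) | $2$ |

*Table 1: The $n$-tuple table, for any language containing the conjunctive queries.*

Third, we treat any finite set of databases, with a language that expresses all partitions. Under every submodular price, a query with $N$ possible answers can be obtained in $\log^* N$ purchases, each costing at most five times the most expensive Boolean query (Theorem 3.7). A variant of our construction shows that the total is optimal up to a constant factor.

**Organization.** Section 2 gives the definitions. Section 3 proves the tradeoffs, and Section 4 constructs the matching pricing functions. Sections 5 and 6 discuss earlier work and remaining questions.

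## 2 Notation and Framework

### 2.1 Preliminaries

Let $\mathcal I$ be a finite set of possible databases and $\mathcal L$ a language of deterministic queries. A *bundle* is a finite set of queries, and a comma denotes the union of bundles. A bundle $Q$ induces a partition $\mathcal P_Q$ of $\mathcal I$, with one block for each answer. We say that $Q$ *determines* $Q'$ if $\mathcal P_Q$ refines $\mathcal P_{Q'}$. A bundle is *constant* if it has one block and *Boolean* if it has at most two.

The language is *complete* if every partition of $\mathcal I$ is induced by a bundle. In that case we specify a bundle by any function on $\mathcal I$ that induces its partition. In particular, $\chi_A$ is the indicator of $A\subseteq\mathcal I$.

Logarithms are in base 2. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Then $\log^* x$ is the least $j$ with $\mathrm{tow}(j)\ge x$.

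**Example 2.1.** The *$n$-tuple table* [3, Example 3.4] is a relation $R(\underline A,B)$ with public keys $a_1,\dots,a_n$ and values in $\{0,1\}$. We identify $\mathcal I$ with $\{0,1\}^n$. The conjunctive query (CQ) $T_i(y)=R(a_i,y)$ returns one value, and $T_{\rm all}=(T_1,\dots,T_n)$ returns the table. Unions of CQs are complete here, since each database is recognized by the conjunction of its tuples.

### 2.2 Submodular Pricing Functions

A *pricing function* assigns a price $p(Q)\ge0$ to each bundle, and price $0$ to the empty bundle. It is *monotone*, or free of information arbitrage, if $p(Q)\ge p(Q')$ whenever $Q$ determines $Q'$. We write $p(Q\mid H)=p(H,Q)-p(H)$.

**Definition 2.2.** A pricing function is *submodular* if it is monotone and $p(Q\mid H')\le p(Q\mid H)$ whenever $H'$ determines $H$.

Adding bundles one at a time shows that a submodular function satisfies
$$p(Q_1,\dots,Q_t\mid H)\le \sum_{i=1}^t p(Q_i\mid H).\tag{1}$$
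For empty $H$, this says that there is no bundle arbitrage. Submodular functions are therefore arbitrage-free in the sense of [3].

**Lemma 2.3.** *The following functions are submodular.*

1. *The Shannon entropy of $\mathcal P_Q$, and its Tsallis entropy $\frac1{q-1}\big(1-\sum_{C\in\mathcal P_Q}\mu(C)^q\big)$ for $q>1$, under any distribution $\mu$ on $\mathcal I$.*
2. *The total weight of a finite set $A(Q)$ of nonnegatively weighted elements, where $A(Q)$ depends only on $\mathcal P_Q$, $A(\emptyset)=\emptyset$, and $A(Q_1,Q_2)=A(Q_1)\cup A(Q_2)$.*
3. *Nonnegative linear combinations of submodular functions, and $\min\{1,f\}$ for submodular $f$.*

*Proof.* The entropies in item 1 increase under refinement. For $q\ge1$, with $q=1$ denoting Shannon entropy, they satisfy $S_q(X,Y,Z)+S_q(Z)\le S_q(X,Z)+S_q(Y,Z)$ [5, Theorem 3.4]. This is the required inequality. In item 2, the marginal price is the weight of $A(Q)\setminus A(H)$. In item 3, linear combinations are immediate, and the marginal price of $\min\{1,f\}$ is $\min\{f(Q\mid H),\max\{0,1-f(H)\}\}$. Neither marginal price increases when $H$ is refined. ∎

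Item 2 includes the guessing entropy price of [3], which is the sum of $\min\{\mu(D),\mu(D')\}$ over the unordered pairs that $Q$ distinguishes. It also includes the function that charges $1$ for every non-constant bundle.

A pricing function on the table is *symmetric* if $p(Q)=p(Q')$ whenever some map $D\mapsto D\oplus z$ carries $\mathcal P_Q$ to $\mathcal P_{Q'}$. In other words, exchanging the names of the two values at a key does not affect prices. Entropy prices under the uniform distribution are symmetric.

### 2.3 Adaptive Arbitrage

A *strategy* is a finite rooted tree. Each internal node is labeled by a bundle and has one child for each answer of that bundle on $\mathcal I$. A database selects a path from the root to a leaf, and the *cost* on that database is the sum of the prices along the path. The strategy *determines* $Q$ if databases that reach the same leaf agree on $Q$.

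**Definition 2.4.** A pricing function has *no adaptive arbitrage* if every strategy that determines a bundle $Q$ costs at least $p(Q)$ on some database.

This is a mild condition, since it forbids only savings that occur on every database. To verify it, two rounds suffice. Given a bundle $Z$ and a bundle $Q_E$ for each answer $E$ of $Z$, let $Z\triangleright(Q_E)$ denote the function $D\mapsto(Z(D),Q_{Z(D)}(D))$.

**Lemma 2.5.** *A monotone pricing function over a complete language has no adaptive arbitrage if it always satisfies*
$$p(Z\triangleright(Q_E))\le p(Z)+\max_E p(Q_E).\tag{2}$$

*Proof.* For a strategy $\sigma$, let $\Lambda_\sigma$ map each database to its leaf. If the root has label $Z$ and subtrees $\sigma_E$, then $\Lambda_\sigma$ and $Z\triangleright(\Lambda_{\sigma_E})$ induce the same partition. By induction, $p(\Lambda_\sigma)$ is at most the largest total price of a path.

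Now let $\sigma$ determine $Q$, so that $p(Q)\le p(\Lambda_\sigma)$. We may turn every node that no database reaches into a leaf. The last internal node of any path is then reached by some database, and that database pays for the whole path. ∎

**Example 2.6.** The uniform min-entropy price $\log|\mathcal P_Q|$ of [3] satisfies (2), because $Z\triangleright(Q_E)$ has at most $|\mathcal P_Z|\max_E|\mathcal P_{Q_E}|$ blocks. It charges $1$ for a tuple and $n$ for the table. It is not submodular: for $Q_i()=R(a_1,1),R(a_i,1)$, we have $p(Q_3\mid T_1)=\log\frac32$ but $p(Q_3\mid T_1,Q_2)=\log\frac53$.

## 3 A Tradeoff for Submodular QPS

We can now state the main result.

**Theorem 3.1.** *Consider the $n$-tuple table and a language containing the CQs. Over all nonzero symmetric submodular pricing functions with no adaptive arbitrage,*
$$\sup_p\ \frac{p(T_{\rm all})}{\max_i p(T_i)}=\Big(\frac12+o(1)\Big)(\log^* n)^2 .$$

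The upper bound is Theorem 3.3 below, after scaling. The lower bound is Theorem 4.1(A).

### 3.1 How to Buy a Table

For $u\in\{0,1\}^k$, define
$$Y_{u,i}(y)=R(a_1,u_1),\dots,R(a_k,u_k),R(a_i,y),\qquad G_{u,d}=(Y_{u,k+1},\dots,Y_{u,k+d}).$$
If the database begins with $u$, the bundle $G_{u,d}$ returns the next $d$ values. Otherwise all its answers are empty. The next lemma shows that, on average, a round can read exponentially more tuples than the preceding round for about one extra unit of price.

**Lemma 3.2.** *Let $\mathcal L$ contain the CQs. Let $p$ be submodular, with no adaptive arbitrage and with $p(T_i)\le1$ for all $i$. If $u\in\{0,1\}^k$, $d,t\ge1$ and $k+d+t\le n$, then*
$$2^{-d}\sum_{w\in\{0,1\}^d}p(G_{uw,t})\le p(G_{u,d})+1+\frac t{2^d}.$$

*Proof.* List $\{0,1\}^d$ as $w_1,\dots,w_m$, where $m=2^d$, and let $W_0=G_{u,d}$. For $j=1,\dots,m$, let
$$\delta_j=\max_{k+d<i\le k+d+t}p(Y_{uw_j,i}\mid W_{j-1}).$$
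Choose $i_j$ attaining the maximum, and set $W_j=(W_{j-1},Y_{uw_j,i_j})$.

The bundle $W_m$ can be obtained in two purchases. First buy $W_0$. If its answers are empty, so are all the answers of $W_m$. Otherwise we learn the index $j$ for which the database begins with $uw_j$. Every added query is then empty except $Y_{uw_j,i_j}$, whose answer we get by buying $T_{i_j}$. Since there is no adaptive arbitrage,
$$\sum_j\delta_j=p(W_m)-p(W_0)\le1 .$$
Monotonicity and (1) now give
$$p(G_{uw_j,t})\le p(W_{j-1})+p(G_{uw_j,t}\mid W_{j-1})\le p(W_0)+1+t\delta_j .$$
Averaging over $j$ proves the lemma. ∎

**Theorem 3.3.** *Let $n\ge2$ and $\lambda=\log^* n$. There is a strategy of at most $\lambda$ purchases of CQ bundles that determines the table and has the following property. For every $p$ as in Lemma 3.2, its average cost over $\{0,1\}^n$ is at most $\lambda^2/2+8\lambda$. If $p$ is also symmetric, then $p(T_{\rm all})\le\lambda^2/2+8\lambda$.*

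*Proof.* Define powers of two by $d_1=8$ and $d_{i+1}=2^{d_i}/d_i$. Since $2^{d/2}\ge2d$ for $d\ge8$, we have $d_{i+1}/2\ge2^{d_i/2}\ge 2d_i$. Hence $d_i/2\ge\mathrm{tow}(i)$ and $\sum_i1/d_i\le1/6$.

Cut the keys into consecutive groups of sizes $d_1,d_2,\dots$, where the last group may be shorter. There are at most $\lambda$ groups. In round $i$, buy $G_{u,d}$, where $u$ is the string of values learned so far and $d$ is the size of group $i$.

Let $g_i$ be the average price paid in round $i$. By (1), $g_1\le8$. Averaging Lemma 3.2 over $u$ gives $g_{i+1}\le g_i+1+1/d_i$. Thus $g_i\le i+15/2$, and $\sum_i g_i\le\lambda^2/2+8\lambda$.

If $p$ is symmetric, then $p(G_{u,d})$ depends only on $d$ and the length of $u$. The strategy therefore has the same cost on every database, and Definition 2.4 bounds $p(T_{\rm all})$ by this cost. ∎

**Example 3.4.** Take groups of sizes $6$, $64$ and $2^{64}$ instead. Lemma 3.2 bounds the three average payments by $6$, $8$ and $10$. Under the assumptions of Theorem 3.1, a table of up to $2^{64}$ tuples therefore costs at most 24 times as much as its most expensive tuple.

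**Example 3.5.** Symmetry is needed to pass from the average payment to the posted price. Let $e_i$ be the $i$-th unit vector, and let $p(Q)=|\{i:Q(e_i)\ne Q(0^n)\}|$. This function is submodular by Lemma 2.3. It satisfies (2), as one sees by taking $E=Z(0^n)$. It posts the price $1$ for each tuple and $n$ for the table, although the buyer of Theorem 3.3 pays only $O((\log^* n)^2)$ on average.

### 3.2 Arbitrary Databases

We now allow any finite $\mathcal I$ with a complete language. Let $p$ be any submodular function, and let $\beta$ be the highest price of a Boolean bundle. We assume neither symmetry nor the absence of adaptive arbitrage. The main step shows that many queries confined to disjoint parts of $\mathcal I$ cannot all be expensive.

**Lemma 3.6.** *Let $k,t\ge0$ be integers and let $S_1,\dots,S_{2^k}\subseteq\mathcal I$ be disjoint. Suppose that $F_j$ is constant outside $S_j$ and has at most $2^t$ answers. Then*
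$$2^{-k}\sum_jp(F_j)\le\Big(3+\frac t{2^k}\Big)\beta .$$

*Proof.* Enlarge $S_1$ so that the sets cover $\mathcal I$. Place them at the leaves of a complete binary tree of depth $k$, and let $S_\nu$ be the union of the sets below node $\nu$. We assign to each node a bundle $W_\nu$ that determines $\chi_{S_\nu}$, and write
$$\delta_\nu=\max_{A\subseteq S_\nu}p(\chi_A\mid W_\nu).$$
The root receives the empty bundle, so $\delta_{\rm root}=\beta$. For the children $\nu0,\nu1$ of $\nu$, first set $W_{\nu0}=(W_\nu,\chi_{S_{\nu0}})$. Then choose $A\subseteq S_{\nu0}$ attaining $\delta_{\nu0}$, and set $W_{\nu1}=(W_{\nu0},\chi_A)$.

Let $A'\subseteq S_{\nu1}$ attain $\delta_{\nu1}$. Together with $W_{\nu0}$, the single query $\chi_{A\cup A'}$ carries the same information as the pair $\chi_A,\chi_{A'}$. Therefore
$$\delta_{\nu0}+\delta_{\nu1}=p(\chi_A,\chi_{A'}\mid W_{\nu0})=p(\chi_{A\cup A'}\mid W_{\nu0})\le\delta_\nu .$$
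It follows that the average of $\delta_\nu$ at depth $i$ is at most $\beta/2^i$.

We also have $p(W_{\nu0})\le p(W_\nu)+\delta_\nu$ and $p(W_{\nu1})\le p(W_\nu)+2\delta_\nu$. The average of $p(W_\nu)$ over the leaves is thus at most $\frac32\sum_{i\ge0}\beta/2^i=3\beta$.

Finally, let $\nu$ be the leaf holding $S_j$. Writing the answers of $F_j$ in binary shows that $F_j$ is determined by $W_\nu$ and the indicators of $t$ subsets of $S_j$. By (1), $p(F_j)\le p(W_\nu)+t\delta_\nu$. Averaging over the leaves gives the bound. ∎

**Theorem 3.7.** *Let $p$ be submodular over a complete language, and let $Q$ have $N\ge2$ answers. Some strategy determines $Q$ with at most $\log^* N$ purchases, each of price at most $5\beta$. In particular, if $p$ has no adaptive arbitrage, then $p(Q)\le5\beta\log^* N$.*

*Proof.* We show by induction on $j\ge1$ that $j$ purchases suffice when $N\le4\,\mathrm{tow}(j)$. If $N\le8$, then three Boolean queries determine $Q$, so we buy $Q$ for at most $3\beta$. Assume that $N>8$, and hence $j\ge2$.

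For a set $J$ of answers, let $Q|_J$ return $Q(D)$ if $Q(D)\in J$, and a special symbol otherwise. It has at most $N$ answers. Adding one answer to $J$ raises its price by at most $\beta$.

Collect the answers one at a time into a set, and start a new set as soon as the price exceeds $4\beta$. This partitions the answers into sets $J_1,\dots,J_m$ with $p(Q|_{J_i})\le5\beta$. All of these prices, except possibly the last, exceed $4\beta$.

Let $t=\lceil\log N\rceil$, and let $2^k$ be the least power of two that is at least $t$. By Lemma 3.6, there cannot be $2^k$ sets of price above $4\beta$. Hence
$$m\le2^k\le2(t-1)<2\log N\le4+2\,\mathrm{tow}(j-1)\le4\,\mathrm{tow}(j-1).$$
By induction, $j-1$ purchases reveal the index $i$ with $Q(D)\in J_i$. We then buy $Q|_{J_i}$. ∎

### 3.3 Cumulative Billing

So far, each purchase has been charged its posted price. A seller may instead bill a returning buyer for the union of everything she has bought [3, Section 2.2]. Under this *cumulative billing*, the cost of a strategy on a database is the price of the union of the bundles on its path. Definition 2.4 then becomes more demanding, and the factor of two returns exactly.

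**Theorem 3.8.** *For $n\ge2$, the supremum in Theorem 3.1 equals $2$ if adaptive arbitrage is defined with cumulative billing.*

*Proof.* Suppose that $p(T_i)\le1$ for all $i$. Choose $b\in\{0,1\}$ and $i\ge2$ to maximize the price of $W=(T_1,Y_{b,i})$. Since $(T_1,T_i)$ determines $W$, we have $p(W)\le2$.

For any $j\ge2$, a buyer can obtain $(W,Y_{1-b,j})$ by buying $T_1$ and then whichever of $Y_{b,i}$ and $Y_{1-b,j}$ is nonempty. Her bill is at most $p(W)$, so $p(Y_{1-b,j}\mid W)=0$. By (1), $p(G_{1-b,n-1})\le2$, and by symmetry $p(G_{b,n-1})\le2$. Each of these bundles determines $T_1$. Buying $T_1$ and then the appropriate one therefore yields the table for at most $2$.

For the lower bound, let $p(Q)=\min\{2,|\mathcal P_Q|-1\}$. This function is symmetric and monotone, and has ratio $2$. The inequality in Definition 2.2 is immediate if $H'$ has at least three blocks or induces the same partition as $H$. Otherwise $H$ is constant and $H'$ has two blocks, and $p(Q\mid H')\le1\le p(Q)$ for non-constant $Q$. Thus $p$ is submodular.

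Suppose that a strategy determines a non-constant $Q$. All databases follow the same path up to the first non-constant bundle $Z$, so every bill is at least $1$. If no bill equals $2$, then $Z$ is Boolean and determines every bundle that is ever bought. In that case $Z$ determines $Q$, and $p(Q)=1$. ∎

## 4 Construction of Optimal Pricing Functions

We return to charging each purchase separately, and show that Theorems 3.3 and 3.7 are tight.

**Theorem 4.1.** *Over a complete language, there are submodular pricing functions with no adaptive arbitrage and the following properties.*

- **(A)** *On the $n$-tuple table, $p$ is symmetric, $1\le p(T_i)\le1+o(1)$ for all $i$, and $p(T_{\rm all})\ge(\frac12-o(1))(\log^* n)^2$.*
- **(B)** *On any set of $N$ databases, every Boolean bundle costs at most $1+o(1)$, and the whole database costs at least $(\frac14-o(1))\log^* N$.*

Restricting a pricing function to a smaller language preserves submodularity, symmetry and the absence of adaptive arbitrage. Part (A) therefore gives the lower bound in Theorem 3.1.

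The buyer of Section 3.1 makes the set of candidate databases exponentially smaller in each round. To resist her, we charge for the number of scales that a bundle spans, even if it is informative only on a tiny part of $\mathcal I$. This suggests a maximum over pairs of scales. A maximum of submodular functions need not be submodular, so we begin with a substitute.

### 4.1 Combining Tests

A *test* is a submodular function $f_\tau$ together with a weight $w_\tau\ge0$. For a finite family of tests, define
$$P(Q)=\int_0^\infty\min\Big\{1,\sum_{\tau:\,w_\tau>z}f_\tau(Q)\Big\}\,dz .\tag{3}$$

**Lemma 4.2.** *The function $P$ is submodular. If $f_\tau(Q)\ge1$, then $P(Q)\ge w_\tau$. For every $\eta>0$,*
$$P(Q)\le\max\{w_\tau:f_\tau(Q)>\eta\}+\eta\sum_\tau w_\tau ,$$
*where the maximum of the empty set is $0$.*

*Proof.* The integral is a finite nonnegative combination of truncated submodular functions, so Lemma 2.3 applies. If $f_\tau(Q)\ge1$, the integrand equals $1$ for $z<w_\tau$. For the last claim, let $w^*$ be the maximum. The range $z<w^*$ contributes at most $w^*$. For $z\ge w^*$, every summand is at most $\eta$, and test $\tau$ occurs over a range of length at most $w_\tau$. ∎

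### 4.2 The Pricing Functions

Let $\mu$ be uniform on $\mathcal I$, where $|\mathcal I|\ge2$. Throughout this section,
$$\lambda=\log^*|\mathcal I|,\qquad K=20\lambda,\qquad M=\lambda K .$$
Define integer *scales* by $s_i=4^{K2^i}$ for $0\le i<K$ and $s_{i+K}=2^{s_i}$ for $i\ge0$. Thus $K$ steps make one exponential. We have
$$s_{i+1}\ge s_i^2\qquad\text{for all }i\ge0.\tag{4}$$
For $i<K-1$ this is an equality. For $i=K-1$ it reads $4^K\ge2K2^K$ after taking logarithms. For $i\ge K$ it follows inductively from $s_{i+1-K}\ge2s_{i-K}$. We fix $\eta=4/s_0$.

**Spread Tests.** Call a block *$b$-small* if its measure is at most $1/s_b$. A bundle is *$(a,b)$-spread* if its $b$-small blocks have total measure at least $1/s_a$. For $a\ge0$ and $a+K+2\le b\le M$, let
$$f_{a,b}(Q)=2s_a\sum_{C\in\mathcal P_Q}\mu(C)\big(1-\mu(C)^\theta\big),\qquad\theta=\frac1{\log s_b}=\frac1{s_{b-K}} .$$
This is a positive multiple of the Tsallis entropy of order $1+\theta$, so it is submodular.

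**Lemma 4.3.** *If $Q$ is $(a,b)$-spread, then $f_{a,b}(Q)\ge1$. If $Q$ is Boolean, or is not $(a+1,b-1)$-spread, then $f_{a,b}(Q)\le\eta$.*

*Proof.* A $b$-small block has $\mu(C)^\theta\le1/2$, which gives the first claim.

For the second claim we use $1-x^\theta\le\theta\log(1/x)$ for $0<x\le1$. If $Q$ is Boolean, its Shannon entropy is at most $1$, so the sum defining $f_{a,b}$ is at most $\theta\le1/s_{a+1}$.

If $Q$ is not $(a+1,b-1)$-spread, its $(b-1)$-small blocks contribute less than $1/s_{a+1}$ to the sum. By (4), the other blocks contribute at most
$$\theta\log s_{b-1}=\frac{s_{b-K-1}}{s_{b-K}}\le\frac1{s_{b-K-1}}\le\frac1{s_{a+1}} .$$
In both cases $f_{a,b}(Q)\le4s_a/s_{a+1}\le\eta$. ∎

**Width Tests.** On the table, let $v(Q)$ be the number of keys $i$ such that $Q(D)\ne Q(D\oplus e_i)$ for some $D$. This function is submodular by item 2 of Lemma 2.3. The answer to $Q$ depends only on these keys. Hence $Q$ has at most $2^{v(Q)}$ blocks, each of measure at least $2^{-v(Q)}$. For $0\le b\le M$, the $b$-th width test is $v(Q)/s_b$.

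**The Two Constructions.** In both cases we use all the spread tests, and give $f_{a,b}$ the weight $\Phi(b)-\Phi(a)$.

- For (A), let $\Phi(b)=\dfrac{\max\{0,b-K\}^2}{2(K+3)^2}$. We also use the width tests, giving the $b$-th one the weight $b/(K+3)$.
- For (B), let $\Phi(b)=b/(4K)$. We use no other tests.

With $P$ as in (3), define
$$p(Q)=\begin{cases}0&\text{if $Q$ is constant,}\\ 1+P(Q)&\text{otherwise.}\end{cases}$$
This function is submodular by Lemmas 2.3 and 4.2.

We record two estimates that hold in both constructions. Since $M/(K+3)^2\le1/20$,
$$0\le\Phi(b)-\Phi(b-1)\le1/20\qquad(1\le b\le M).\tag{5}$$
There are at most $(M+1)^2\le K^4$ tests, each of weight at most $K^2$. As $K\ge20$,
$$\eta\sum_\tau w_\tau\le4^{1-K}K^6\le\frac1{K+3}.\tag{6}$$

**Lemma 4.4.** *If $Q$ is $(a,b)$-spread and $0\le a,b\le M$, then $P(Q)\ge\Phi(b)-\Phi(a)-0.3$.*

*Proof.* This is trivial for $b\le a$. For $b\ge a+K+2$, it follows from Lemmas 4.2 and 4.3. Assume then that $0<b-a\le K+1$.

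In (B), we have $\Phi(b)-\Phi(a)\le(K+1)/(4K)\le0.3$.

In (A), we may assume $b>K$, since otherwise $\Phi(b)=0$. Because $Q$ has a $b$-small block, $v(Q)\ge\log s_b=s_{b-K}$. The corresponding width test and the convexity of $\Phi$ give
$$P(Q)\ge\frac{b-K}{K+3}\ge\frac{(b-a)(b-K)}{(K+3)^2}\ge\Phi(b)-\Phi(a).\qquad∎$$

### 4.3 Ruling Out Adaptive Arbitrage

We next show that if a two-round purchase spans a range of scales, then its two rounds together span almost all of that range.

**Lemma 4.5.** *Let $Q=Z\triangleright(Q_E)$ be $(a,b)$-spread, and let $a+1\le c\le b-2$. Then $Z$ is $(a+1,c)$-spread, or some $Q_E$ is $(c+1,b-1)$-spread.*

*Proof.* Suppose that $Z$ is not $(a+1,c)$-spread. Its $c$-small blocks have total measure less than $1/s_{a+1}\le1/(2s_a)$. Its other blocks number fewer than $s_c$, and they contain $b$-small blocks of $Q$ of total measure at least $1/(2s_a)$. So one block of $Z$, with answer $E$, contains a union $U$ of $b$-small blocks of $Q$ with
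$$\mu(U)\ge\frac1{2s_as_c}\ge\frac2{s_{c+1}} .$$
The last inequality holds because $s_{c+1}\ge s_c^2\ge s_a^2s_c\ge4s_as_c$.

Inside this block of $Z$, the bundles $Q$ and $Q_E$ induce the same partition. Each block of $Q_E$ therefore meets $U$ in measure at most $1/s_b$. Fewer than $s_{b-1}$ blocks of $Q_E$ fail to be $(b-1)$-small. Together they cover a part of $U$ of measure at most
$$s_{b-1}/s_b\le1/s_{b-1}\le1/s_{c+1}.$$
The rest of $U$ has measure at least $1/s_{c+1}$ and lies in $(b-1)$-small blocks of $Q_E$. ∎

**Lemma 4.6.** *In both constructions, $p$ has no adaptive arbitrage.*

*Proof.* We verify (2) for $Q=Z\triangleright(Q_E)$. It is immediate if $Z$ is constant or if every $Q_E$ is constant. Otherwise, let
$$\Pi=P(Z)+\max_EP(Q_E).$$
The right side of (2) equals $2+\Pi$, so we need $P(Q)\le\Pi+1$. By Lemma 4.2 and (6), it suffices to show that every test whose value on $Q$ exceeds $\eta$ has weight at most
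$$\Pi+\frac{K+2}{K+3}.\tag{7}$$

*Spread tests.* Suppose that $f_{a,b}(Q)>\eta$. By Lemma 4.3, $Q$ is $(a+1,b-1)$-spread. Let $c$ be the least integer in $[a+2,b-3]$ for which $Z$ is not $(a+2,c)$-spread, or let $c=b-2$ if there is none. We claim that
$$P(Z)\ge\Phi(c-1)-\Phi(a+2)-0.3,$$
$$\max_EP(Q_E)\ge\Phi(b-2)-\Phi(c+1)-0.3 .$$
The first inequality is trivial if $c=a+2$. Otherwise $Z$ is $(a+2,c-1)$-spread, and Lemma 4.4 applies. The second is trivial if $c=b-2$. Otherwise Lemma 4.5 gives a $Q_E$ that is $(c+1,b-2)$-spread, and Lemma 4.4 applies again.

Adding the two inequalities and using (5) for six steps of $\Phi$, we obtain
$$\Pi\ge\Phi(b)-\Phi(a)-\tfrac6{20}-0.6 .$$
The weight of the test is thus at most $\Pi+0.9$, which is below (7).

*Width tests.* Suppose that $v(Q)/s_b>\eta$. We may assume $b\ge K+2$, since otherwise the weight is already below (7). By (4), $v(Q)>s_{b-1}$.

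Let $v'=\max_Ev(Q_E)\ge1$. Every key on which $Q$ depends affects $Z$ or some $Q_E$, so
$$v(Q)\le v(Z)+2^{v(Z)}v'\le2^{v(Z)+1}v' .$$
If both $v(Z)<s_{b-K-2}$ and $v'<s_{b-2}$, then $v(Q)<s_{b-2}^2\le s_{b-1}$, a contradiction. Hence the width test with index $b-K-2$ has value at least $1$ on $Z$ or on some $Q_E$. By Lemma 4.2, $\Pi\ge(b-K-2)/(K+3)$. The weight $b/(K+3)$ is therefore at most (7). ∎

*Proof of Theorem 4.1.* We have shown that $p$ is submodular and has no adaptive arbitrage. In (A) it is symmetric, since it depends only on $v(Q)$ and the block sizes.

By Lemma 4.3, every spread test has value at most $\eta$ on a Boolean bundle. Every width test has value at most $1/s_0$ on $T_i$. By Lemma 4.2 and (6), each $T_i$ in (A) and each Boolean bundle in (B) costs at most $1+1/(K+3)$.

It remains to price the whole database. Let $\ell=\log^*s_0=\log^*(4^{20\lambda})=o(\lambda)$, and let $j=\lambda-\ell-1$, which is positive for large $\lambda$. Then
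$$s_{jK}\le\mathrm{tow}(\ell+j)=\mathrm{tow}(\lambda-1)<|\mathcal I|.$$
The partition into singletons is therefore $(0,jK)$-spread, and by Lemma 4.4 its price is at least $\Phi(jK)$. In (A), where $\lambda=1+\log^* n$, this equals
$$\frac{(j-1)^2K^2}{2(K+3)^2}=\Big(\frac12-o(1)\Big)(\log^* n)^2 .$$
In (B), it equals $j/4=(\frac14-o(1))\log^* N$. ∎

## 5 Related Work

Koutris et al. [7] formalized arbitrage for query prices, and Li and Miklau [8] proposed criteria for interactive pricing. Lin and Kifer [9] distinguished several forms of arbitrage, including the serendipitous one, and showed that excluding them can force unreasonable prices.

The closest work is that of Deep and Koutris [3]. We take from it the partition framework, the table example, the entropy prices, and the comparison between a small query and the whole database. Its two tradeoffs rely on arbitrage conditions imposed separately at each database. Definition 2.4 excludes only a guaranteed saving, and Example 2.6 shows that this condition alone forces no tradeoff. Later work implements coverage and entropy prices [4] and studies revenue under arbitrage constraints on fixed bundles [2, 11]. We know of no earlier iterated-logarithm bound for submodular query prices.

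Adaptive strategies over partitions appear in the side-channel model of Köpf and Basin [6], and the count of outcomes in Example 2.6 is standard. In economics, Bloedel and Zhong [1] study information costs that sequential experimentation cannot reduce in expectation. Lemma 2.5 is a worst-case analogue of their two-step condition.

Our upper bounds are similar in spirit to Razborov's theorem that submodular formal complexity measures of $n$-variable Boolean functions are $O(n)$ [10]. That theorem concerns a different inequality, involving conjunction and disjunction. The strong subadditivity of Tsallis entropy, which our construction uses, is due to Furuichi [5].

## 6 Conclusion

For symmetric submodular prices on a binary table, resisting adaptive buyers reduces the largest table-to-tuple ratio from $n$ to $(\frac12+o(1))(\log^* n)^2$, and to $2$ under cumulative billing. A seller who wants symmetric prices with a much larger ratio must accept adaptive arbitrage or give up submodularity.

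Two questions remain. The optimal constant in front of $\log^* N$ in Theorem 3.7 lies between $1/4$ and $5$. We also have not addressed how efficiently the prices of Section 4 can be computed from the text of a query.
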